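# On Strict Convexity, Total Convexity and Exceptional Sets in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

Resmerita left open whether essential strict convexity implies total convexity in finite dimensions. We show that it does not, and we determine how large the set of exceptional points can be. A lower semicontinuous essentially strictly convex function on $\mathbb R^n$ is totally convex at every point of subdifferentiability outside a set of $(n-1)$-dimensional measure zero. This set is countable for $n=2$, but it can have Hausdorff dimension $n-1$ for $n\ge3$. For strictly convex functions, dimension $n-1$ first becomes possible after a jump at $n=4$ (apart from the countable planar case). If the domain is also closed, the jump occurs at $n=5$. We find the largest possible dimension for each $n$ in these classes, and for the essentially smooth members of the last two.

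*Keywords:* Bregman distance, total convexity, essential strict convexity, Legendre function, exposed face, Hausdorff dimension

## 1. Introduction

Throughout, $n\ge2$ and $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We write $g^\circ(x,v)$ for its one-sided derivative at $x$ in the direction $v$. For $x,y\in\operatorname{dom}g$ and $t>0$, the *Bregman distance* and the *modulus of total convexity* are

$$D_g(y,x)=g(y)-g(x)-g^\circ(x,y-x),$$

$$\nu_g(x,t)=\inf\{D_g(y,x):y\in\operatorname{dom}g,\ |y-x|=t\}.$$

One says that $g$ is *totally convex at $x$* if $\nu_g(x,t)>0$ for all $t>0$. This is the property which turns convergence in the Bregman distance into ordinary convergence. It goes back to [3], and its theory and algorithmic uses are developed in [4], [5], [6], [7]. The function $g$ is *essentially strictly convex* if it is strictly convex on the convex subsets of $\operatorname{dom}\partial g$ (see [15, Section 26]; in $\mathbb R^n$ this agrees with the definition in [2]). "Strictly convex" will mean strictly convex on all of $\operatorname{dom}g$.

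Resmerita [14, Proposition 2.1] proved, in reflexive spaces, that if $\operatorname{dom}\partial g$ is convex and $g$ is totally convex on it, then $g$ is essentially strictly convex. She observed that the converse fails in infinite dimensions and left it open in $\mathbb R^n$. It holds for strictly convex functions which are continuous on a closed domain [4, Proposition 1.2.6]. We know of no published answer in general.

The converse already fails in the plane (Example 2.3). Our main concern is how much of it survives. Let $N(g)$ be the set of points of $\operatorname{dom}g$ at which $g$ is not totally convex. For essentially strictly convex $g$, define the *exceptional set* by

$$E(g)=\begin{cases}N(g)&\text{if $g$ is strictly convex,}\\ N(g)\cap\operatorname{dom}\partial g&\text{otherwise.}\end{cases}$$

The restriction in the second line is the one made in [14]. It excludes trivial failures such as that of $-((1-a^2)(1-b^2))^{1/4}$, which vanishes on the whole boundary of the square $[-1,1]^2$.

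We prove that $\mathcal H^{n-1}(E(g))=0$, where $\mathcal H^d$ denotes Hausdorff measure (Theorem 3.3). The largest possible Hausdorff dimension of $E(g)$ is given by the following table (Corollary 4.7), in which $\emptyset$ means that $E(g)$ is always empty.

| Class of functions | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| essentially strictly convex | 0 | **2** | **3** | $\boldsymbol{n-1}$ |
| strictly convex | 0 | 1 | **3** | $\boldsymbol{n-1}$ |
| strictly convex, closed domain | $\emptyset$ | 1 | 2 | $\boldsymbol{n-1}$ |
| strictly convex, essentially smooth | $\emptyset$ | 0 | **3** | $\boldsymbol{n-1}$ |
| strictly convex, essentially smooth, closed domain | $\emptyset$ | 0 | 1 | $\boldsymbol{n-1}$ |

For an entry $d$ in ordinary type, $E(g)$ is covered by countably many Lipschitz images of $\mathbb R^d$. For the entries in bold type, $\mathcal H^{n-1}$ cannot be replaced by the Hausdorff measure of any gauge $\omega$ with $\omega(r)/r^{n-1}\to\infty$ as $r\to0$ (Corollary 4.6). For instance, a strictly convex Legendre function has at most countably many exceptional points in $\mathbb R^3$, while in $\mathbb R^4$ they can form a set of dimension three. The reason for these jumps is that, from the critical dimension on, the exceptional set can contain the graph of an arbitrary continuous map from the circle to $[0,1]^{n-2}$ (Theorem 4.4).

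The closest earlier work concerns other boundary properties. Gale, Klee and Rockafellar [10] and Ernst [9] relate continuity of convex functions to polyhedrality of the domain. Pauwels [13] characterizes Bregman's convergence conditions for Legendre functions continuous on a compact domain; such functions, when strictly convex, have no exceptional points. Our upper bounds use the description of singular sets of convex functions in [16], [1]. They also use the disintegration theorem of Caravenna and Daneri [8], a forerunner of which is Larman's theorem [12] on relative boundaries of faces.

## 2. Essentially strictly convex functions

By convexity, for $x,y\in\operatorname{dom}g$ and $0<s\le1$,

$$0\le D_g(x+s(y-x),x)\le sD_g(y,x).\tag{1}$$

Call $\{y_k\}\subseteq\operatorname{dom}g$ a *flat sequence at $x$* if $\inf_k|y_k-x|>0$ and $D_g(y_k,x)\to0$. By (1), we can move its terms towards $x$ so that $|y_k-x|=t$, for any positive $t\le\inf_k|y_k-x|$. Hence $x\in N(g)$ if and only if there is a flat sequence at $x$.

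The next two statements are elementary. We prove them in the form needed later.

**Lemma 2.1.** *If $g$ is essentially strictly convex, $x^*\in\partial g(x)$ and $t>0$, then*

$$\inf\{g(y)-g(x)-\langle x^*,y-x\rangle:|y-x|=t\}>0.$$

**Proof.** By lower semicontinuity, the infimum is attained at some $y$. If it were zero, $g$ would be affine on $[x,y]$, and $x^*$ would be a subgradient at every point of this segment. □

**Proposition 2.2.** (*i*) *An essentially strictly convex function is totally convex at each point of the relative interior of its domain.*

(*ii*) *Let $g$ be strictly convex. If $\dim\operatorname{dom}g\le1$, or if $\operatorname{dom}g$ is closed and two-dimensional, then $N(g)=\emptyset$.*

**Proof.** Let $\{y_k\}$ be flat at $x$, with $|y_k-x|=t$ and $y_k\to y$. Suppose that the open segment $(x,y)$ lies in $\operatorname{dom}g$, and that $g|_{\operatorname{dom}g}$ is continuous at its points. Then (1) gives

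$$g(x+s(y-x))=g(x)+s\lim_k g^\circ(x,y_k-x),\qquad 0<s<1,$$

so $g$ is affine on $(x,y)$.

In (*i*), take $t$ so small that $(x,y)\subseteq\operatorname{ri}\operatorname{dom}g\subseteq\operatorname{dom}\partial g$. This yields a contradiction. In (*ii*), each point of $(x,y)$ either belongs to $\operatorname{ri}\operatorname{dom}g$, or has a neighborhood in which $\operatorname{dom}g$ coincides with a closed half-plane. The required continuity follows from [15, Theorem 10.2], and we reach a contradiction again. □

Our first examples use the classical discontinuous closed sublinear function (see [15, Section 10])

$$p(a,b)=a^2/b\ \text{ if }b>0,\qquad p(0,0)=0,\qquad p=+\infty\ \text{ elsewhere}.$$

**Example 2.3.** Let $f_2(a,b)=p(a,b)+b^2$. On a segment where $f_2$ is affine, $b$ must be constant, and then so must $a$. Hence $f_2$ is strictly convex. It is smooth for $b>0$ and minimal at the origin, so $\operatorname{dom}\partial f_2=\operatorname{dom}f_2$ is convex. However, $D_{f_2}((a,b),0)=b^2$, so $\{(1,1/k)\}$ is flat at the origin. This answers the question of [14].

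**Example 2.4.** Define

$$f_3(a,b,c)=e^{p(a,b)-c}+a^2+b^2\quad\text{for }a^2\le b\le1,\ |c|\le1,$$

and $f_3=+\infty$ elsewhere. This function is lower semicontinuous, convex and bounded on its compact domain. The term $a^2+b^2$ is degenerate only in the direction of the $c$-axis, in which the first term has a positive second derivative. Thus $f_3$ is strictly convex, and its Hessian is positive definite in the interior of its domain. It is subdifferentiable on its whole domain, since at $(0,0,c)$ it touches the convex minorant $e^{-c}$.

For $-1\le c\le0$, put $x=(0,0,c)$ and $y_k=(k^{-1},k^{-2},c+1)$. The exponential term is constant on $[x,y_k]$, and therefore $D_{f_3}(y_k,x)=k^{-2}+k^{-4}$. So $E(f_3)$ contains a segment. Likewise, the function $f_4(a,b,c,d)=f_3(a,b,c)+d^2$, restricted to $0\le d\le1$, has a square of exceptional points.

## 3. Upper bounds for the exceptional set

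We call a set *$d$-rectifiable* if it is covered by countably many Lipschitz images of $\mathbb R^d$; for $d=0$ this means countable. We write $\iota_A$ for the indicator function of $A$, and put

$$\Sigma_r(f)=\{x:\dim\partial f(x)\ge r\}.$$

We use two known results.

**(A)** *If $f$ is proper, convex and lower semicontinuous on $\mathbb R^d$ and $1\le r\le d$, then $\Sigma_r(f)$ is $(d-r)$-rectifiable.*

For finite $f$, see [16], [1]. The general case follows by considering the infimal convolutions $f_M$ of $f$ with $M|\cdot|$, $M\in\mathbb N$. Indeed, if $x^*\in\partial f(x)$ and $|x^*|\le M$, then $f_M$ is finite and $x^*\in\partial f_M(x)$.

**(B)** *Let $f$ be a finite convex function on $\mathbb R^d$. For each point $\xi$ of differentiability, let $G_\xi$ be the convex set on which $f$ agrees with its tangent at $\xi$. If a Borel set meets each $G_\xi$ in an $\mathcal H^{\dim G_\xi}$-null set, then it is Lebesgue null.*

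This follows from the main theorem of [8]: when Lebesgue measure is disintegrated on the faces of $f$, the conditional measures are equivalent to the Hausdorff measures of the corresponding dimensions.

In the next two lemmas, $g$ is essentially strictly convex and $K=\overline{\operatorname{dom}g}$ has nonempty interior. For a hyperplane $H$ we put $g_H=g+\iota_H$.

**Lemma 3.1.** *Let $x\in N(g)$, and suppose that one of the following holds:*

(*a*) $x\notin\Sigma_2(\iota_K)\cup\Sigma_2(g)$;

(*b*) *$\partial g(x)=\emptyset$ and $x\notin\Sigma_3(\iota_K)$.*

*Then $x\in N(g_H)$ for some hyperplane $H$ supporting $K$ at $x$.*

**Proof.** By Proposition 2.2, $x$ is a boundary point of $K$. The normal cone there is pointed and has dimension one or two. So the tangent cone is the intersection of one or two half-spaces. Let $H_1,H_2$ be the corresponding supporting hyperplanes, which may coincide.

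Take $y\in\operatorname{dom}g\setminus(H_1\cup H_2)$. Then $y-x$ is interior to the tangent cone, and hence to the cone generated by $\operatorname{dom}g-x$. The latter is the domain of $g^\circ(x,\cdot)$. A convex function agrees with its closure in the interior of its domain, so [15, Theorem 23.2] gives

$$g^\circ(x,y-x)=\sup\{\langle z^*,y-x\rangle:z^*\in\partial g(x)\}.$$

If $\partial g(x)=\emptyset$, this means that $D_g(y,x)=+\infty$. Otherwise (*a*) holds. Then $\partial g(x)$ is a closed convex set of dimension at most one whose recession cone is the normal ray at $x$. It is therefore a half-line, and the supremum is attained at its endpoint $x^*$, independently of $y$. By Lemma 2.1, $D_g(y,x)$ is bounded away from zero for such $y$ with $|y-x|=t$.

In both cases, a flat sequence at constant distance from $x$ eventually lies in $H_1\cup H_2$. A subsequence lies in one of the two hyperplanes. □

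**Lemma 3.2.** *Let $H$ support $K$ at a point of $\operatorname{dom}g$, and let $d=\dim(K\cap H)$. Then $E(g)\cap N(g_H)$ is empty if $d=0$, and is $(d-1)$-rectifiable if $d\ge1$.*

**Proof.** The case $d=0$ is clear. Otherwise, identify the affine hull of $K\cap H$ with $\mathbb R^d$, and let $f$ be the restriction of $g$ to it. Apply (A) to $f$ and to the indicator function of $\overline{\operatorname{dom}f}$. Outside a $(d-1)$-rectifiable set, each $x\in\operatorname{dom}f$ is an interior point at which $f$ is differentiable.

Such an $x$ is not in $E(g)\cap N(g_H)$. If $g$ is strictly convex, this follows from Proposition 2.2(*i*) applied to $g_H$. If not, we may assume that there is $x^*\in\partial g(x)$. Its restriction is the derivative of $f$ at $x$. Hence $D_g(y,x)=g(y)-g(x)-\langle x^*,y-x\rangle$ for $y\in\operatorname{dom}g_H$, and Lemma 2.1 applies. □

**Theorem 3.3.** *If $g$ is essentially strictly convex, then $\mathcal H^{n-1}(E(g))=0$.*

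**Proof.** If $\operatorname{dom}g$ has empty interior, then its relative boundary is $(n-2)$-rectifiable and contains $E(g)$. So assume that the interior is nonempty.

The function $D_g$ is Borel, being a pointwise limit of Borel functions. The set $N(g)$ equals

$$\bigcup_{r\in\mathbb N}\bigcap_{k\in\mathbb N}\{x\in\operatorname{dom}g:\exists y\in\operatorname{dom}g,\ |y-x|\ge1/r,\ D_g(y,x)<1/k\},$$

and is therefore analytic. Since $\operatorname{dom}\partial g$ is $\sigma$-compact, $E(g)$ is analytic too. By (A), there is a Borel $\mathcal H^{n-1}$-null set $Z\supseteq\Sigma_2(\iota_K)\cup\Sigma_2(g)$. Put $A=E(g)\setminus Z$. At each point of $A$ the supporting hyperplane is unique. Lemmas 3.1 and 3.2 then show that

$$\mathcal H^{\dim F}(A\cap F)=0\tag{2}$$

for every face $F=K\cap H$ cut out by a supporting hyperplane.

Cover the boundary of $K$ by countably many relatively open pieces, each of which is, in suitable coordinates, the graph of a Lipschitz convex function $f$ over an open ball $U\subseteq\mathbb R^{n-1}$. Fix one piece, and extend $f$ to a finite convex function on $\mathbb R^{n-1}$. Let $Q$ be a compact subset of the analytic set $\{\xi\in U:(\xi,f(\xi))\in A\}$.

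Suppose that one of the sets $G_\xi$ in (B) meets $U$. The graph of the corresponding tangent is a supporting hyperplane $H$ of $K$. The set $G_\xi\cap U$ lifts affinely onto a nonempty relatively open part of $K\cap H$, so $\dim G_\xi=\dim(K\cap H)$. By (2) and (B), $Q$ is Lebesgue null. Inner regularity and the Lipschitz property of $f$ now give $\mathcal H^{n-1}(A)=0$. □

In low dimensions only countably many faces can contribute, and much more is true.

**Theorem 3.4.** *The set $E(g)$ is $(n-2)$-rectifiable in each of the following cases:*

(*i*) *$g$ is essentially strictly convex and $n=2$;*

(*ii*) *$g$ is strictly convex and $n\le3$;*

(*iii*) *$g$ is strictly convex, $\operatorname{dom}g$ is closed and $n\le4$.*

*If, in case* (*ii*) *or* (*iii*), *$g$ is also essentially smooth, then $E(g)$ is empty for $n=2$ and is $(n-3)$-rectifiable for $n\ge3$.*

**Proof.** As before, we may assume that $\operatorname{dom}g$ has interior points. Let $\kappa=1,2,3$ in the respective cases, so that $n-1\le\kappa$.

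If $H$ supports $K$ and $N(g_H)\ne\emptyset$, then $\dim(K\cap H)\ge\kappa$. This is trivial for $\kappa=1$, and follows from Proposition 2.2(*ii*) otherwise. Hence $K\cap H$ has dimension $n-1$. There are only countably many such faces, because their relative interiors are disjoint open subsets of the boundary of $K$. The first assertion follows from Lemma 3.1(*a*), Lemma 3.2 and (A).

If $g$ is essentially smooth, it has no subgradients on the boundary of $K$ [15, Theorem 26.1]. By Lemma 3.1(*b*), $E(g)$ is covered by $\Sigma_3(\iota_K)$ and countably many sets $N(g_H)$. For $n=2$ all of these are empty. For $n\ge3$ the first is $(n-3)$-rectifiable by (A). So are the others, by the first assertion applied to $g|_H$ in dimension $n-1$. □

## 4. Functions with large exceptional sets

One dimension beyond the range of Theorem 3.4, there is room for a whole circle of faces carrying exceptional points. We show that the position of these points can vary from face to face in an arbitrary continuous way, even when $g$ is subdifferentiable on its entire domain.

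Let $n=m+2$ with $m\ge1$, and let $S$ be the unit circle in $\mathbb R^2$. Fix a continuous map $\varphi:S\to[0,1]^m$ and put

$$x_u=(u,\varphi(u)),\qquad\Gamma_\varphi=\{x_u:u\in S\}.$$

The letter $u$ always denotes the $\mathbb R^2$-component of a point. For $w\in\mathbb R^m$ we abbreviate $(u,\varphi(u)+w)$ to $x_u+w$.

Given a compact convex set $W\subseteq[0,1]^m$ which contains $0$ and has nonempty interior, define

$$F_u=x_u+W,\qquad C=\operatorname{conv}\bigcup_{u\in S}F_u.$$

The set $C$ is compact and has nonempty interior. Since each $u\in S$ is an extreme point of the disc, the part of $C$ above $u$ is exactly $F_u$, and it lies in the boundary of $C$.

Let $q(z)=|z|^2$ and $\gamma(u)=q(x_u)$, and let $\sigma(w)$ be the sum of the coordinates of $w$. Then

$$\gamma(u)\le q(x_u+w)\le\gamma(u)+3\sigma(w),\qquad u\in S,\ w\in W.\tag{3}$$

We need three auxiliary results.

**Lemma 4.1.** *For each linear functional $\ell$ on $\mathbb R^m$ and each $i\in\mathbb N$, there is a polynomial $B=B[\ell,i]$ on $\mathbb R^n$, convex on $C$, such that*

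$$\ell(w)-i^{-2}\le B(x_u+w)-\gamma(u)\le\ell(w),\qquad u\in S,\ w\in W,\tag{4}$$

$$B\le-1\quad\text{on }C\cap\{|u|\le1-1/i\}.\tag{5}$$

**Proof.** By the Stone–Weierstrass theorem, there is a polynomial $\pi$ on $\mathbb R^2$ with

$$-i^{-2}\le\pi(u)+\ell(\varphi(u))-\gamma(u)\le0,\qquad u\in S.$$

Put $B(u,v)=\ell(v)+\pi(u)+M(|u|^2-1)$. Then (4) holds for every $M$. For large $M$, the function $B$ is convex on $\{|u|\le1\}$ and satisfies (5). □

The next lemma uses a weighted series, as is customary in renorming theory. We call a function *locally strongly convex* if each point has a neighborhood on which it remains convex after subtracting some positive multiple of $q$.

**Lemma 4.2.** *Let $P_1\ge P_2\ge\dots$ be lower semicontinuous convex functions from $C$ to $(-\infty,+\infty]$, extended by $+\infty$ outside $C$. Put*

$$C_0=\{z\in\operatorname{dom}P_1:P_j(z)\le q(z)\text{ for some }j\}.$$

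*Assume that:*

(*a*) *for each $z\in\operatorname{int}C$, $P_1(z)$ is finite and $P_j(z)\le0$ for some $j$;*

(*b*) *$\partial P_j(z)\neq\emptyset$ whenever $z\in C_0$ and $P_j(z)>q(z)$.*

*Then the function*

$$g=\sum_{j\ge1}2^{-j}g_j,\qquad g_j=\max\{q,P_j\},\tag{6}$$

*is convex and lower semicontinuous, $\operatorname{dom}g=\operatorname{dom}P_1$, and $C_0\subseteq\operatorname{dom}\partial g$. Moreover, $g$ is strictly convex on the convex subsets of $C_0$ and locally strongly convex on $\operatorname{int}C$.*

**Proof.** The terms are nonnegative, convex and lower semicontinuous, and $g_1/2\le g\le g_1$. This gives the first assertions.

Let $z\in C_0$. If $P_j(z)\le q(z)$, which holds for all large $j$, then $2z\in\partial g_j(z)$. For the remaining $j$, (*b*) provides a subgradient of $g_j$ at $z$. The weighted sum of these subgradients belongs to $\partial g(z)$.

Given three distinct points of a segment in $C_0$, some $g_j$ equals $q$ at all three. This $g_j$ is not affine on the segment, and hence neither is $g$.

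Finally, each point of $\operatorname{int}C$ is interior to a simplex contained in $\operatorname{int}C$. By (*a*), some $P_j$ is nonpositive at its vertices, so $g_j=q$ on the simplex. Thus $g-2^{-j}q$ is convex there. □

For smoothing we use a theorem of Greene and Wu [11]: if $f$ is locally strongly convex on an open set $U\subseteq\mathbb R^n$ and $\varepsilon:U\to(0,\infty)$ is continuous, then there is $h\in C^\infty(U)$ with positive definite Hessian such that $|h-f|\le\varepsilon$.

**Lemma 4.3.** *Suppose that $\operatorname{dom}g$ is bounded, has nonempty interior $U$, and that $g$ is locally strongly convex on $U$. Then there are lower semicontinuous convex functions $h_0,h_1$ which equal $g$ outside $U$, differ from $g$ by a bounded function on $U$, and are $C^\infty$ with positive definite Hessian on $U$. Moreover, $\operatorname{dom}\partial h_0=\operatorname{dom}\partial g$, and $h_1$ is essentially smooth.*

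**Proof.** The function $\delta=\operatorname{dist}(\cdot,\mathbb R^n\setminus U)$ is concave on $\overline U$. For $\tau\in\{0,1\}$, choose $h_\tau\in C^\infty(U)$ with positive definite Hessian and

$$|h_\tau-(g-\tau\sqrt\delta)|\le\delta^2,$$

and put $h_\tau=g$ outside $U$. Along any segment from $U$ to a boundary point, $h_\tau$ and $g$ have the same limit. By [15, Theorem 7.5], $h_\tau$ is the closure of $h_\tau+\iota_U$. It is therefore convex and lower semicontinuous.

Let $x\in\operatorname{dom}g\setminus U$ and $z\in U$. For $0\le s\le1$ we have

$$s\delta(z)\le\delta(x+s(z-x))\le s|z-x|.$$

Consequently, $h_0^\circ(x,z-x)=g^\circ(x,z-x)$ and $h_1^\circ(x,z-x)=-\infty$. Subdifferentiability at $x$ is equivalent to finiteness of this derivative [15, Theorem 23.3]. This proves the assertion about $h_0$ and, by [15, Theorem 26.1], the one about $h_1$. □

A segment on which $h_\tau$ is affine lies in the boundary of $U$, where $h_\tau=g$. Hence both functions inherit strict convexity from $g$, and $h_0$ inherits essential strict convexity. A flat sequence $\{y_k\}$ at $x$ remains flat for both functions if the segments $[x,y_k]$ lie in that boundary.

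**Theorem 4.4.** *Let $\varphi:S\to[0,1]^{n-2}$ be continuous. In each case below there is a proper lower semicontinuous convex function $g$ on $\mathbb R^n$ with the stated properties and with*

$$\nu_g(x,1)=0\quad\text{for every }x\in\Gamma_\varphi.$$

(*i*) *For $n\ge3$: $g$ is essentially strictly convex, and $\operatorname{dom}\partial g$ is convex and contains $\Gamma_\varphi$.*

(*ii*) *For $n\ge4$: $g$ is strictly convex and $\operatorname{dom}\partial g=\operatorname{dom}g$.*

(*iii*) *For $n\ge5$: $g$ is as in* (*ii*), *its domain is compact, and it is bounded there.*

*In* (*ii*) *and* (*iii*), *the condition $\operatorname{dom}\partial g=\operatorname{dom}g$ can be replaced by essential smoothness. In all cases, the domain has nonempty interior, on which $g$ can be taken $C^\infty$ with positive definite Hessian.*

**Proof.** We construct functions of the form (6) with flat sequences inside the faces $F_u$. The last two assertions then follow from Lemma 4.3 and the remarks after it.

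(*i*) Take $W=[0,1]^m$ and, on $C$,

$$P_j=\sup_{i\ge j}B[4\sigma,i]-\sqrt{1-|u|^2}.$$

Let $z\in C$ with $|u|<1$. By (5), all but finitely many of the polynomials are at most $-1$ at $z$. So $P_1(z)$ is finite and $P_j(z)<0$ for large $j$. If $P_j(z)>q(z)$, the supremum is attained. Then $P_j$ touches at $z$ a minorant which is convex on $C$ and differentiable at $z$, and so $\partial P_j(z)\neq\emptyset$.

On $F_u$, (4) gives $P_j(x_u+w)=\gamma(u)+4\sigma(w)$. By (3), this is at least $q(x_u+w)$, with equality only for $w=0$. Hence Lemma 4.2 applies, with

$$C_0=(C\cap\{|u|<1\})\cup\Gamma_\varphi.$$

This set is convex, since an open segment between two of its points lies in $\{|u|<1\}$. The function $g$ is affine on each $F_u$, so $\nu_g(x_u,1)=0$.

It remains to show that $\operatorname{dom}\partial g=C_0$. Let $z\in F_u\setminus\{x_u\}$, $z'\in\operatorname{int}C$ and $z_s=z+s(z'-z)$. The supremum defining $P_1$ is finite and convex on $C$, and $1-|u|^2$ is concave. It follows that $P_1(z_s)\le P_1(z)-\alpha\sqrt s$ for some $\alpha>0$ and all small $s>0$. Since $q(z)<P_1(z)$, we get $g_1^\circ(z,z'-z)=-\infty$. The rest of the series is finite and convex on $C$. Hence $g^\circ(z,z'-z)=-\infty$ and $\partial g(z)=\emptyset$.

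(*ii*) and (*iii*). Put $L=3m$. We first choose $W$, linear functionals $\ell_k$ and points $y_k\in W$. In case (*ii*), write $w=(b,c,w')$ and take

$$W=[0,1]^m,\qquad\ell_k(w)=Lk\big(2c-kb-k\sigma(w')\big),\qquad y_k=(k^{-1},1,0).$$

In case (*iii*), write $w=(a,b,c,w')$ and take

$$W=\{w\in[0,1]^m:a^2\le bc\},\qquad y_k=(k^{-1},k^{-2},1,0),$$

$$\ell_k(w)=L\big(c-k(k^2b-2ka+c)-k\sigma(w')\big).$$

The block $w'$ may be absent. These data have the following properties.

(W1) For each $w\in W\setminus\{0\}$, $\ell_k(w)$ tends to $-\infty$ or to $+\infty$. The limit is $-\infty$ at every $y_r$, and in case (*iii*) at every such $w$.

(W2) $|y_k|\ge1$, $\ell_k(y_k)\ge L$, and $\ell_r(y_k)\le\ell_k(y_k)$ for all $r,k$.

(W3) For each fixed $r$, $\ell_r(y_k)+m\le\ell_k(y_k)$ for all large $k$.

Property (W1) is read from the leading powers of $k$; in case (*iii*), note that $b=0$ forces $a=0$. In case (*ii*), (W2) and (W3) follow from $\ell_r(y_k)=Lr(2-r/k)$. In case (*iii*), $k^2b-2ka+c\ge0$ on $W$, so $\ell_k\le L$ on $W$. Also $\ell_k(y_k)=L$, and $\ell_r(y_k)\to L(1-r)\le0$ as $k\to\infty$.

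Now define, on $C$,

$$B_{k,i}=B[\ell_k+\sigma/i,\ i],\qquad P_j=\sup\{B_{k,i}:i\ge k\ge j\}.$$

The term $\sigma/i$ is there to outweigh the error $i^{-2}$ in (4), which will force the supremum to be attained. For $u\in S$ and $w\in W$, (4) gives

$$\sup_{k\ge j}\ell_k(w)\le P_j(x_u+w)-\gamma(u)\le\sup_{k\ge j}\big(\ell_k(w)+\sigma(w)/k\big).\tag{7}$$

We check the hypotheses of Lemma 4.2 at the four kinds of points $z\in C$.

- If $|u|<1$, then $B_{k,i}(z)\le-1$ for all but finitely many pairs $i\ge k$. So $P_1(z)$ is finite, $P_j(z)<0$ for large $j$, and the supremum is attained whenever $P_j(z)>q(z)$.
- If $z=x_u$, then $P_j(z)=q(z)$ for all $j$, by (7).
- If $z=x_u+w$ and $\ell_k(w)\to+\infty$, then $P_1(z)=+\infty$.
- If $z=x_u+w$ and $\ell_k(w)\to-\infty$, then $P_1(z)$ is finite and $P_j(z)\to-\infty$. Only finitely many $k$ matter in the supremum defining $P_j(z)$. For each $k$, the sequence $\{B_{k,i}(z)\}_i$ converges to $\gamma(u)+\ell_k(w)$ and exceeds this limit when $i>1/\sigma(w)$. It therefore has a largest term, and the supremum is attained.

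Wherever the supremum is attained, the gradient of a maximizing polynomial is a subgradient of $P_j$. So Lemma 4.2 applies with $C_0=\operatorname{dom}P_1$. The function $g$ is strictly convex, and $\operatorname{dom}\partial g=\operatorname{dom}g$. In case (*iii*), (3) and (7) give $g\le\gamma(u)+L+m$ on $F_u$. Hence $g$ is finite and bounded on the convex hull $C$.

Finally, fix $u\in S$ and $k\in\mathbb N$. By (W1), $z_k=x_u+y_k$ belongs to $\operatorname{dom}g$. Put $a_j=\max\{0,\sup_{r\ge j}\ell_r(y_k)\}$. By (3) and (7),

$$g_j(x_u+sy_k)\ge\gamma(u)+sa_j,\qquad0\le s\le1,$$

with equality at $s=0$. Summing, we obtain $g^\circ(x_u,z_k-x_u)\ge\sum_j2^{-j}a_j$, and so

$$D_g(z_k,x_u)\le\sum_j2^{-j}\big(g_j(z_k)-\gamma(u)-a_j\big).\tag{8}$$

Again by (3) and (7), $g_j(z_k)-\gamma(u)\le\max\{L,a_j+m\}$. Thus each bracket in (8) is at most $L$. For $j\le k$, (W2) gives $a_j=\ell_k(y_k)\ge L$, and the bracket is at most

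$$\varepsilon_k=\sup_{r\ge1}\big(\ell_r(y_k)-\ell_k(y_k)+m/r\big)>0.$$

For any $R$, the terms with $r>R$ are at most $m/R$ by (W2). The other terms are nonpositive for large $k$ by (W3). Hence $\varepsilon_k\to0$, and

$$D_g(z_k,x_u)\le\varepsilon_k+2^{-k}L\to0.$$

Since $|z_k-x_u|\ge1$, (1) yields $\nu_g(x_u,1)=0$. □

It remains to choose $\varphi$. A *gauge* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$, and $\mathcal H^\omega$ is the associated Hausdorff measure. Continuous functions with graphs of full dimension are well known. We include a standard digit construction to obtain the precise form we need.

**Lemma 4.5.** *If $\omega$ is a gauge with $\omega(r)/r^{m+1}\to\infty$ as $r\to0$, then there is a continuous $\varphi:S\to[0,1]^m$ such that $\Gamma_\varphi$ is not $\sigma$-finite for $\mathcal H^\omega$.*

**Proof.** Choose positive integers $n_s$ with $n_{s+1}\ge n_s+2$ such that

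$$2^{(m+1)N}\omega(2^{-N-1})\ge8^s\quad\text{for }N\ge n_s.$$

Let $a(N)$ be the number of $s$ with $n_s\le N$. Let $\Omega$ be the compact set of $e\in\{0,1\}^{\mathbb N}$ such that $e_{n_s+1}=0$ for all $s$. Call the other digits free, and give them independent fair distributions. Put

$$\theta(e)=\sum_{i\ge1}e_i2^{-i},\qquad\psi_r(e)=\sum_{i\ge1}e_{n_{(i-1)m+r}}2^{-i},\quad1\le r\le m.$$

No element of $\Omega$ ends in ones, so $u(e)=(\theta(e),\sqrt{1-\theta(e)^2})$ embeds $\Omega$ in $S$. By Tietze's theorem, there is a continuous $\varphi:S\to[0,1]^m$ with $\varphi(u(e))=(\psi_1(e),\dots,\psi_m(e))$. Let $\mu$ be the distribution of $x_{u(e)}$, a probability measure on $\Gamma_\varphi$.

Let $V$ be a Borel set with $\operatorname{diam}V<2^{-N}$. If $x_{u(e)}\in V$, then each of the $m+1$ series above has at most three possible $N$-th partial sums. These sums determine $e_1,\dots,e_N$, of which at least $N-a(N)$ are free. They also determine the free digits $e_{n_1},\dots,e_{n_{mN}}$, of which at least $mN-a(N)$ have index greater than $N$. Consequently,

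$$\mu(V)\le3^{m+1}4^{a(N)}2^{-(m+1)N}.$$

For $N\ge n_1$, the right-hand side is at most $3^{m+1}2^{-a(N)}\omega(2^{-N-1})$. Thus $\mu$ has no atoms, and $\mu(V)=o(\omega(\operatorname{diam}V))$ uniformly as $\operatorname{diam}V\to0$. Every set of finite $\mathcal H^\omega$-measure is therefore $\mu$-null, whereas $\mu(\Gamma_\varphi)=1$. □

Combining Theorem 4.4 with Lemma 4.5 shows that Theorem 3.3 is optimal.

**Corollary 4.6.** *Let $\omega$ be a gauge with $\omega(r)/r^{n-1}\to\infty$ as $r\to0$. In each case of Theorem 4.4, including the essentially smooth variants, $g$ can be chosen so that $E(g)$ contains a compact set which is not $\sigma$-finite for $\mathcal H^\omega$.*

We can now collect the results.

**Corollary 4.7.** *Each numerical entry of the table in Section 1 is the maximum of the Hausdorff dimension of $E(g)$ over the corresponding class, and is attained by a function with $E(g)\neq\emptyset$. For the entries $\emptyset$, every function in the class is totally convex on its domain.*

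**Proof.** The upper bounds and the entries $\emptyset$ follow from Theorems 3.3 and 3.4 and Proposition 2.2(*ii*). The bold entries are attained by Corollary 4.6, with $\omega(r)=r^{n-1}\log(1/r)$ for small $r$. The remaining entries of the first three rows are attained by $f_2$, $f_3$ and $f_4$.

For the last two rows and $n=3$, restrict $f_3$ to the compact convex set $\{a^2\le bc,\ 0\le b\le1,\ 0\le c\le1\}$. The segments from $0$ to the points $(k^{-1},k^{-2},1)$ of the flat sequence lie in its boundary. So the function $h_1$ of Lemma 4.3 is strictly convex, is essentially smooth, has compact domain, and has $0$ as an exceptional point.

For the last row and $n=4$, apply Lemma 4.3 to $f_4$. The flat sequences at the points $(0,0,c,0)$, $-1\le c\le0$, lie in the face $d=0$. Hence $E(h_1)$ contains a segment. □
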